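# Remote Counterfactuals Are (Asymptotically) Identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal diagram and observational data usually confine a counterfactual probability only to an interval. We ask what happens to this interval as the outcome moves away from the cause. To each confounded component we attach a number, its *margin*, computed from the component's credal set and positive for almost all data. In any semi-Markovian diagram, each bottleneck between cause and outcome shrinks a bound on the width of the interval by a factor given by these margins. In long stationary models with bounded components, remote counterfactuals therefore become identifiable at an exponential rate, with no knowledge of the structural equations. This can fail on an open set of models when confounders form one long component. For unconfounded bottlenecks we characterize the exceptional data exactly. Finally, after a small random perturbation of any $n$-state transition table, all compatible models forget an intervention within $n^{O(\log n)}$ steps.

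## 1. Introduction

Would today be different if something had gone otherwise long ago? In a noisy system, the effect of an old intervention on the *distribution* of the present fades. A counterfactual compares two histories driven by the same noise, and these may stay apart forever while having the same distribution. Data describe one history at a time, so they seem unable to exclude this.

Zaffalon et al. (2020) make the question precise. They show that the quantifications of a quasi-Markovian model consistent with the data form a credal network, even when the structural equations are unknown. In their experiments on stationary models of growing length, post-interventional intervals turn out narrow. We ask whether length alone forces *counterfactual* intervals to collapse, and how much length is needed.

Earlier answers concern unconfounded chains. Dawid et al. (2019) compute exact bounds along a chain of binary mediators. With more states, the question becomes whether a product of random maps turns constant. An averaging argument of Friedman (1990), developed by Gusev and Pribavkina (2016), shows that it does unless the stationary distribution splits into parts of equal mass. Grimmett and Holmes (2026, Open problem 3.8) ask whether it does for almost every transition table, and a preprint of Shmalo (2026) announces an affirmative answer. We do not claim that qualitative statement as new.

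We go beyond it in two directions. The first is confounding. Theorems 1 and 2 give an exponential collapse in diagrams that need not decompose into independent transitions, and Theorem 3 gives an exact converse for unconfounded bottlenecks. The second is speed. A typical distribution on $n$ states splits evenly up to an exponentially small error, so the stationary distribution alone cannot certify forgetting in less than exponential time. Theorem 4 proves a quasi-polynomial bound, uniformly over all compatible models.

Section 2 fixes notation. Section 3 presents the collapse, Section 4 its limits, and Section 5 its speed for large state spaces. Section 6 lists open questions. Proofs are in Appendix A.

## 2. Background Material

### 2.1 Models and Counterfactual Bounds

A *causal diagram* is a directed acyclic graph over finite-valued endogenous variables and mutually independent exogenous roots (Pearl, 2009). We write $\Omega_V$ for the states of $V$ and $\mathrm{Pa}(V)$ for its endogenous parents. A *model* gives a structural equation for each endogenous variable and a probability mass function (PMF) for each exogenous one. The value of $\mathbf Y$ under $\mathrm{do}(\mathbf X=\mathbf x)$ is $\mathbf Y_{\mathbf x}$.

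The data are a strictly positive endogenous PMF $\tilde P$. A model is *compatible* if it has the given diagram and induces $\tilde P$. We assume that one exists. Bounds, including the upper probability $\overline P$, range over all compatible models, with arbitrary equations and exogenous cardinalities. These models need not be stationary, even when the data are.

### 2.2 Credal Sets of Mechanisms

Join two endogenous variables if they share an exogenous parent. The connected components are the *c-components*. A diagram is *quasi-Markovian* if each of them has a single exogenous parent.

A *mechanism* $g$ of a c-component $C$ is a family of functions $g_V:\Omega_{\mathrm{Pa}(V)}\to\Omega_V$, one for each $V\in C$. We identify a state $d\in\Omega_C$ with the *constant mechanism* that always returns it. To each mechanism we associate the vector
$$\chi_g(\mathbf v):=\prod_{V\in C}[\![\,g_V(\mathrm{pa}(V))=v\,]\!],$$
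indexed by the joint states $\mathbf v$ of $C$ and its parents. Here $[\![\cdot]\!]$ is the indicator of a statement.

A model draws a random mechanism $G$ for each c-component, independently across components. The *c-factor* $q_C:=\mathbb E\chi_G$ is determined by $\tilde P$ (Tian and Pearl, 2002). Hence the law of $G$ lies in the polytope
$$K(C):=\Big\{\mu\text{ a PMF on mechanisms}:\ \sum_g\mu(g)\chi_g=q_C\Big\}.$$
In the quasi-Markovian case this is the credal set of Zaffalon et al. (2020, Algorithm 2 and Remark 1). For an unconfounded variable, $q_C$ is its conditional probability table (CPT). The data enter only through the c-factors, so we also allow these to be given directly, zeros included.

## 3. Coping with Remote Causes

**Example 1.** Consider an unconfounded chain $X_0\to\dots\to X_l$ of ternary variables. Suppose that they are independent in the data, with common PMF $\pi$. Then all average effects vanish.

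Take $\pi=(0.5,0.3,0.2)$. Each equation may toss a fair coin to keep or swap the classes $\{1\}$ and $\{2,3\}$, and then draw a state within the class according to $\pi$. In this compatible model, $X_l$ depends on $X_0$ with probability one.

Now take $\pi=(0.4,0.35,0.25)$. A single step can still keep any two prescribed states apart with certainty. Yet Theorem 3 will show that every compatible model forgets $X_0$.

### 3.1 Margins

The *margin* $\gamma_C$ of a c-component is the largest number such that
$$\sum_g\mu(g)\,h(\chi_g)^2\ \ge\ \gamma_C\,h(\chi_d)^2\tag{1}$$
for every $\mu\in K(C)$, every $d\in\Omega_C$ and every linear functional $h$. Summing $\chi_g$ over the states of $C$, with its outside parents fixed, always gives one. Thus $0\le\gamma_C\le1$.

The margin is local: it depends on $q_C$ only, and (1) need only be checked at the vertices of $K(C)$. It is positive when every compatible noise law can imitate each intervention on $C$ by a signed reweighting.

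### 3.2 Bottlenecks

A *sequence of bottlenecks* from $\mathbf X$ to $\mathbf Y$ is a sequence $D_1,\dots,D_m$ of unions of c-components, disjoint from each other and from $\mathbf X$, such that every directed path from $\mathbf X\cup D_1\cup\dots\cup D_{j-1}$ to $\mathbf Y$ meets $D_j$. Nothing is assumed about the rest of the diagram. In particular, confounders may jump over the bottlenecks.

Put $\gamma_j:=\prod_{C\subseteq D_j}\gamma_C$. For $E\subseteq\Omega_{\mathbf Y}$, let $N_E$ be the event that $[\![\mathbf Y_{\mathbf x}\in E]\!]\ne[\![\mathbf Y\in E]\!]$ for some $\mathbf x$.

**Theorem 1.** *For every sequence of bottlenecks with $\gamma_1>0$ and every $E$,*
$$\overline P(N_E)\ \le\ \delta:=\frac1{\gamma_1}\prod_{j=2}^m(1-\gamma_j).$$
*Consequently, for any factual evidence $e$, both bounds of $P(\mathbf Y_{\mathbf x}\in E\mid e)$ are within $\delta/\tilde P(e)$ of $\tilde P(\mathbf Y\in E\mid e)$.*

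**Example 2.** Take a binary chain with $p_x:=\tilde P(1\mid x)$ and $p_0+p_1<1$. Write a mechanism as the word $g(0)g(1)$. The credal set is a segment. One endpoint gives masses $p_0$, $p_1$ and $1-p_0-p_1$ to $10$, $01$ and $00$. The other gives $\min(p_0,p_1)$ to $11$ and $1-\max(p_0,p_1)$ to $00$. Since $\chi_{11}=\chi_{10}+\chi_{01}-\chi_{00}$, the margin is
$$\gamma=\Big(\frac1{p_0}+\frac1{p_1}+\frac1{1-p_0-p_1}\Big)^{-1}.$$
The exact upper probability of dependence after $m$ steps is $(p_0+p_1)^m$ (Dawid et al., 2019). As $p_0,p_1\to\frac12$, the ratio $\gamma/(1-p_0-p_1)$ tends to one. So the factors $1-\gamma_j$ in Theorem 1 cannot be replaced by $1-c\gamma_j$ for any constant $c>1$.

Margins are typically positive. Call a subspace *exceptional* if it is spanned by some of the vectors $\chi_g$ and misses some $\chi_d$. There are finitely many such subspaces.

**Theorem 2.** *(i) If $q_C$ lies in no exceptional subspace, then $\gamma_C>0$.*

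*(ii) Suppose that the data are generated by equations, with finite exogenous variables, in which every constant mechanism of $C$ arises from some exogenous state. Then $\gamma_C>0$ for Lebesgue-almost every choice of the exogenous PMFs.*

The hypothesis of (ii) holds when the equations enumerate all mechanisms. It concerns only the model that generates the data, and does not restrict the models over which the bounds range.

### 3.3 Long Models

Say that a diagram has *range* $w$ if its endogenous variables can be numbered topologically so that any two that are adjacent, or in the same c-component, have indices at most $w$ apart.

**Corollary 1.** *Let the diagram have range $w$, and let all margins be at least $\gamma>0$. If the indices of $\mathbf X$ are at most $s$ and those of $\mathbf Y$ exceed $s+3wm$, then*
$$\overline P(N_E)\le\gamma^{-w}(1-\gamma^w)^{m-1}.$$

A stationary model of bounded range repeats finitely many c-factors. By Theorem 2, for almost all such data one $\gamma>0$ serves for every length.

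This covers the tree, polytree and multiply connected diagrams of Zaffalon et al. (2020). It also covers a chain in which $X_{2i}$ and $X_{2i+3}$ share a confounder for every $i$. There every cut is crossed by a confounder, so the model does not split into independent transitions.

## 4. Models That Never Forget

Both the diagram and the data can prevent the collapse. We start with the diagram. It is not enough for each confounder to be local.

**Example 3.** Take a chain $X_0\to\dots\to X_l$ with $n\ge3$ states, in which each variable has private noise and $X_t,X_{t+1}$ share a confounder $U_t$. Start from any model in which all probabilities $P(x_t\mid x_{t-1},u_{t-1},u_t)$ are below $1-1/n$, omitting absent parents at the two ends. This is a nonempty open condition.

Append an independent uniform state $Z_t$ to each $U_t$, and put $Z_l$ in the private noise of $X_l$. By Hall's theorem, two PMFs whose pointwise sum is at most one have a coupling under which they never agree. So we can draw $X_t$ with its original conditional law, using $Z_t$ and private noise, while ensuring $X_t\ne Z_t$.

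Now add one clause to each equation: if $X_{t-1}=Z_{t-1}$, return $Z_t$. The clause is never used in the factual world, so the data are unchanged. Under $\mathrm{do}(X_0=x)$, however, $X_l=Z_l$ exactly when $x=Z_0$. Thus $X_l$ depends on $X_0$ with probability one, at every length.

We turn to the data. Given a CPT $T$, choose $k$ distinct rows $a_1,\dots,a_k$ and a partition $S_1,\dots,S_k$ of the columns. Call this a *balanced minor of order $k$* if the matrix with entries $T(a_i,S_j):=\sum_{y\in S_j}T(a_i,y)$ is doubly stochastic. Let $k(T)$ be the largest such order.

**Theorem 3.** *(i) There are $c>0$ and $\rho<1$, depending only on $T$, with the following property. In any diagram with a sequence of $m$ bottlenecks from $\mathbf X$ to $\mathbf Y$, each a single variable with CPT $T$,*
$$\overline P\big(\mathbf x\mapsto\mathbf Y_{\mathbf x}\text{ takes more than }k(T)\text{ values}\big)\le c\rho^m.$$

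*(ii) For every $m$, some chain with $m$ such bottlenecks has a model in which this map takes $k(T)$ values with probability one.*

So repeated passage through $T$ forces forgetting in every surrounding model if and only if $k(T)=1$. In Example 1 all rows equal $\pi$, and a balanced minor is a partition of $\pi$ into equal masses. The second PMF there has only the trivial partition. The construction for (ii) follows the block couplings of Gusev and Pribavkina (2016) and Grimmett and Holmes (2026).

## 5. Large State Spaces

Consider an unconfounded chain whose transitions all have the same $n\times n$ CPT $T$. A compatible model supplies independent random maps, possibly with different laws, each having mean $T$. Define the *memory* $\tau(T)$ as the least $l$ such that, in every compatible model, $X_l$ depends on $X_0$ with probability at most $\frac12$. By independence, after $j\tau(T)$ steps this probability is at most $2^{-j}$.

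**Example 4.** Let all rows of $T$ equal $\pi$, and let $\pi(S)=\frac12+\Delta$ with $0<\Delta<\frac12$. With probability $1-2\Delta$, keep or swap $S$ and its complement as in Example 1. Otherwise return a draw from $\pi(\cdot\mid S)$. This model is compatible, and it shows that $\tau(T)\ge1/(4\Delta)$.

For $n$ independent uniform weights, the best partition into two parts has median discrepancy $O(\sqrt n\,2^{-n})$ (Karmarkar et al., 1986). So a chain with a typical stationary distribution can mix in one step and still have exponential memory.

A small perturbation of the whole table removes this behaviour. We state the result in the style of smoothed analysis (Spielman and Teng, 2004).

**Theorem 4.** *There is an absolute constant $c$ such that the following holds. Let $n\ge8$, $0<\sigma\le1$ and $0<\varepsilon<1$. Let $T_0$ be any $n\times n$ stochastic matrix, let $R$ be uniformly distributed on such matrices, and put $T:=(1-\sigma)T_0+\sigma R$. With probability at least $1-\varepsilon$,*
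$$\tau(T)\le\Big(\frac n{\sigma\varepsilon}\Big)^{c\log n}.$$

The model may be chosen after $T$ is revealed, and may change at every step. The same bound therefore governs every implementation of coupling from the past for $T$ (Propp and Wilson, 1996).

The proof rests on a dimension count. Long memory makes the fluctuations produced by the past nearly orthogonal to the indicator vectors produced by the future. But a perturbed table doubles the effective dimension of either family at each step, at a polynomial loss of precision. After logarithmically many steps, both dimensions exceed $n/2$.

## 6. Conclusions

For almost all data, the credal sets of a long stationary model with bounded range leave exponentially little room for dependence on a remote cause. A certificate can be computed one component at a time. Theorem 1 does not give a collapse conditional on an entire factual trajectory, whose probability may be smaller than $\delta$.

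Two questions remain open. First, we have not proved that the memory in Theorem 4 is polynomial. It can be at least linear: if all entries of $T$ are at most $2/n$, independent responses merge two histories with probability at most $2/n$ per step. Second, Corollary 1 and Example 3 do not classify all stationary diagrams with unbounded c-components. A first undecided case is the chain in which $X_t$ and $X_{t+2}$ are confounded for every $t$.

## Appendix A. Proofs

**Proof of Theorem 1.** Fix a compatible model. We reveal its exogenous variables from the outcome backwards. For a stationary chain, the resulting martingale is Friedman's averaging identity.

*Products of margins.* For a mechanism $g=(g_C)_{C\subseteq D_j}$ of $D_j$, let $\chi_g$ be the pointwise product of the $\chi_{g_C}$. A linear functional of $\chi_g$ is linear in each factor, and the random mechanisms of the components are independent. Applying (1) to one component at a time gives
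$$\mathbb E\,h(\chi_G)^2\ge\gamma_j\,h(\chi_d)^2\qquad(d\in\Omega_{D_j}),\tag{2}$$
where $G$ is the random mechanism of $D_j$.

*The filtration.* Let $\mathbf U_j$ be the exogenous parents of $D_j$. All their children are in $D_j$. Let $\mathbf R_j$ be the exogenous variables with a directed path to $\mathbf Y$ that avoids $D_j$.

The endogenous variables with such a path include no member of $\mathbf X$. Their parents are among themselves, in $D_j$, or in $\mathbf R_j$. Solving their equations gives $\mathbf Y=\varphi_j(D_j,\mathbf R_j)$, with the same function $\varphi_j$ in the factual world and under every intervention on $\mathbf X$. Put
$$S_j:=\{d:\varphi_j(d,\mathbf R_j)\in E\}.$$
Call $S_j$ *proper* if it is neither empty nor all of $\Omega_{D_j}$. On $N_E$, the set $S_1$ is proper.

Let $\mathcal F_j$ be generated by $\mathbf R_j$ and by all $\mathbf R_i,\mathbf U_i$ with $i>j$. Let $\mathcal F_j^+$ also include $\mathbf U_j$. Then $\mathcal F_j\subseteq\mathcal F_j^+\subseteq\mathcal F_{j-1}$. Every path from $\mathbf U_j$ to $\mathbf Y$ meets $D_j$, hence also every $D_i$ with $i>j$. So $\mathbf U_j$ is disjoint from $\mathbf R_i$ for $i\ge j$. It is also disjoint from the other $\mathbf U_i$, and is therefore independent of $\mathcal F_j$. Define
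$$M_j:=P(\mathbf Y\in E\mid\mathcal F_j),\qquad M_j^+:=P(\mathbf Y\in E\mid\mathcal F_j^+).$$

*One bottleneck.* Condition on $\mathcal F_j$. For $S\subseteq\Omega_{D_j}$, define the linear functional
$$h_S(\chi):=\sum_{\mathbf v:\ \mathbf v_{D_j}\in S}\chi(\mathbf v)\ \mathbb E\Big[\prod_{V\notin D_j}[\![G_V(\mathrm{pa}(V))=v]\!]\ \Big|\ \mathcal F_j\Big],$$
where $\mathbf v$ runs over the states of all endogenous variables and $G_V$ is the random function at $V$. The functions outside $D_j$ do not involve $\mathbf U_j$. So $h_S(\chi_g)$ is the conditional probability of $D_j\in S$ when the mechanism of $D_j$ is set to $g$. In particular,
$$h_{S_j}(\chi_G)=M_j^+,\qquad h_S(\chi_d)=[\![d\in S]\!],\qquad h_{\Omega_{D_j}}(\chi_g)=1.$$
Apply (2) to $h_{S_j}-M_jh_{\Omega_{D_j}}$. If $S_j$ is proper, we may take $d$ inside or outside it, so
$$\mathrm{Var}(M_j^+\mid\mathcal F_j)\ge\gamma_j\max\{M_j^2,(1-M_j)^2\}\ge\gamma_j/4.\tag{3}$$

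*Iteration.* Let $\psi(t):=t(1-t)\le\frac14$. If $S_j$ is not proper, then $\psi(M_j)=0$. So in either case
$$\mathbb E[\psi(M_j^+)\mid\mathcal F_j]=\psi(M_j)-\mathrm{Var}(M_j^+\mid\mathcal F_j)\le(1-\gamma_j)\psi(M_j).$$
By concavity, $\mathbb E\psi(M_{j-1})\le\mathbb E\psi(M_j^+)$. Using (3) for $j=1$, we conclude that
$$\frac{\gamma_1}4P(S_1\text{ is proper})\le\mathbb E\psi(M_1)\le\frac14\prod_{j=2}^m(1-\gamma_j).$$
This is the first claim. The second follows because the events $\mathbf Y_{\mathbf x}\in E$ and $\mathbf Y\in E$ agree outside $N_E$. ∎

**Proof of Theorem 2.** (i) Let $\mu$ be a vertex of $K(C)$. The vectors $\chi_g$ with $\mu(g)>0$ span a subspace containing $q_C$, so this subspace is not exceptional. For each $d$, write $\chi_d=\sum_gc_g\chi_g$ over the support of $\mu$. By Cauchy–Schwarz,
$$h(\chi_d)^2\le\Big(\sum_g\frac{c_g^2}{\mu(g)}\Big)\sum_g\mu(g)h(\chi_g)^2.$$
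There are finitely many pairs $(\mu,d)$, and (1) is linear in $\mu$. Hence $\gamma_C>0$.

(ii) The c-factor is a polynomial function of the exogenous PMFs. If it lies in a fixed subspace on a set of positive measure, it does so identically. Choosing point masses then puts every $\chi_d$ in that subspace. Each of the finitely many exceptional subspaces is therefore met only on a null set. ∎

**Proof of Corollary 1.** Let $D_j$ be the union of the c-components that meet the index interval $I_j:=(s+(3j-2)w,\ s+(3j-1)w]$. It lies within $(s+3(j-1)w,\ s+3jw]$ and consists of at most $w$ components. No arc jumps over $I_j$. So $D_1,\dots,D_m$ is a sequence of bottlenecks with $\gamma_j\ge\gamma^w$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** (i) Call the bottleneck variables $B_1,\dots,B_m$. We may assume that there is a directed path from $\mathbf X$ to $\mathbf Y$. It visits the $B_j$ in order. Any path from $\mathbf X$, or from $B_i$ with $i<j-1$, to $B_j$ extends along it to $\mathbf Y$. The extension avoids $B_{j-1}$, so the original path meets $B_{j-1}$.

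Condition on all exogenous variables except the parents of the $B_j$. The parents of $B_1$ are now a fixed function of $\mathbf x$, those of $B_j$ are a fixed function of $B_{j-1}$, and $\mathbf Y$ is a fixed function of $B_m$. Thus $\mathbf x\mapsto\mathbf Y_{\mathbf x}$ is a composition of $m$ independent random maps with mean $T$, alternating with fixed maps. Call the size of a map's image its *rank*.

There are finitely many choices of rows and partitions. So there is $\Delta>0$ such that every matrix $(T(a_i,S_j))$ of order greater than $k(T)$ has a column with sum at most $1-\Delta$.

We show by downward induction on $k\ge k(T)$ that there are $L_k$ and $p_k>0$, depending only on $T$, such that any segment containing $L_k$ random maps has rank at most $k$ with probability at least $p_k$. When $k$ is the number of columns, take $L_k=p_k=1$.

Let $k>k(T)$. Write a segment with $2L_k+1$ random maps as $H'\circ G\circ H$, where $G$ is the middle one. With probability at least $p_k^2$, both $H$ and $H'$ have rank at most $k$. Condition on such $H,H'$. If either rank is below $k$, so is that of the segment. Otherwise, the image of $H$ selects $k$ rows and the fibres of $H'$ partition the columns into $k$ classes. Some class receives at most $1-\Delta$ of these rows in expectation, so $G$ misses it with probability at least $\Delta$. The rank is then below $k$. We may take $L_{k-1}=2L_k+1$ and $p_{k-1}=p_k^2\Delta$.

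Disjoint segments are independent, and composition cannot increase rank. With $k=k(T)$, the probability in (i) is thus at most $(1-p_k)^{\lfloor m/L_k\rfloor}$.

(ii) Take a balanced minor of order $k(T)$. By Birkhoff's theorem there is a random permutation $\beta$ with $P(\beta(i)=j)=T(a_i,S_j)$. Draw $G(a_i)$ from row $a_i$ conditioned on $S_{\beta(i)}$, and draw the remaining values of $G$ from their rows. Then $G$ has mean $T$ and sends the $a_i$ to distinct classes. Between independent copies of $G$, insert a variable that returns $a_j$ on $S_j$. The inputs $a_1,\dots,a_{k(T)}$ never merge. ∎

### Preparations for Theorem 4

Identify a map $f$ on the $n$ states with the matrix $F(x,y)=[\![f(x)=y]\!]$. Distances are Euclidean. Put
$$\Phi:=n^4/\sigma,\qquad r_*:=\lfloor n/2\rfloor+1,\qquad p:=n-r_*-1\ge n/4,$$
and define $\theta$ by $n^5\Phi(2\theta\Phi)^{1/4}=\varepsilon/8$. The only property of the law of $T$ that we use is the following.

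**(D)** *Any $d$ orthonormal linear functionals of the first $n-1$ columns of $T$ have a joint density bounded by $\Phi^d$.*

To check (D), note that these $N=n(n-1)$ entries are uniform on a convex body containing a ball of radius $\sigma/(2n)$. By Rogers and Shephard (1958), the volume of a $d$-dimensional orthogonal projection of a convex body in $\mathbb R^N$, times the volume of any fibre, is at most $\binom Nd$ times the volume of the body. Here the projection contains a cube of side $\sigma/n^2$. So the density is at most $N^d(n^2/\sigma)^d\le\Phi^d$.

Almost surely $T$ is positive, with a unique stationary row vector $\pi$. We treat two families of vectors in parallel.

- The *right family* consists of the columns $v\in\{0,1\}^n$. Its base vector is $v_0=\mathbf 1$, and a matrix acts by $F\cdot v:=Fv$.
- The *left family* consists of the rows $\pi H$, where $H$ is a map. Its base vector is $v_0=\pi$, and a matrix acts by $F\cdot v:=vF$.

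Each family has at most $n^n$ members and is closed under the action of maps. In both, $T\cdot v_0=v_0$.

**Lemma 1.** *With probability at least $1-\varepsilon/3$, neither family admits the following configuration: an integer $1\le r\le r_*$, a subspace $W$ spanned by $v_0$ and at most $\min(2r,r_*)-1$ members, and members $v_1,\dots,v_r$ such that*
$$\mathrm{dist}(T\cdot v_i,W)<\theta\,\mathrm{dist}\big(v_i,\mathrm{span}(v_0,\dots,v_{i-1})\big)\qquad(i=1,\dots,r).\tag{4}$$

**Proof.** The strict inequalities force $v_0,\dots,v_r$ to be linearly independent. Since $\dim W\le r_*$, there are orthonormal columns $z_1,\dots,z_p$ orthogonal to $W$ whose last coordinate is zero.

*Right family.* Fix a configuration. Subtract a multiple of $\mathbf 1$ from each $v_i$ to make its last coordinate zero. Apply Gram–Schmidt to the resulting vectors, obtaining orthonormal vectors $o_i$ and successive distances $d_i$. Each $d_i$ is at least the distance on the right of (4). So (4) implies $|z_j^\top Tv_i|/d_i<\theta$ for all $i,j$.

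As $z_j^\top T\mathbf 1=0$, the quantities $z_j^\top Tv_i/d_i$ are obtained from the $z_j^\top To_i$ by a triangular transformation with unit diagonal. The latter are orthonormal functionals of the first $n-1$ columns. By (D), the probability of (4) is at most $(2\theta\Phi)^{rp}$.

*Left family.* Here the vectors depend on $T$ through $\pi$. Fix the maps that define the $v_i$ and $W$. Let $\mathcal N_M$ be the set of PMFs whose entries are multiples of $1/M$, so that $|\mathcal N_M|\le(M+1)^{n-1}$.

Hold $T$ fixed and vary the base vector. The left side of (4) is upper semicontinuous, and the right side is continuous where $v_0,\dots,v_r$ are independent. Hence, if (4) holds, then for all large $M$ it also holds with $\pi$ replaced by some $\nu\in\mathcal N_M$ with $\|\nu-\pi\|_\infty\le1/M$. This $\nu$ satisfies
$$\|\nu T-\nu\|_\infty\le(n+1)/M.\tag{5}$$

Now fix $\nu$ and let $T$ be random. Define the $v_i$, $W$ and $z_j$ from $\nu$. Apply Gram–Schmidt to $\nu,v_1,\dots,v_r$, obtaining $o_0,\dots,o_r$ and distances $d_i$. The functionals
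$$o_0Te_y\quad(y<n),\qquad o_iTz_j\quad(1\le i\le r,\ 1\le j\le p)$$
are orthonormal, where $e_y$ is a coordinate vector. Since $\|\nu\|\ge n^{-1/2}$, condition (5) confines each functional of the first kind to an interval of length at most $2(n+1)\sqrt n/M\le n^2/M$.

Replace those of the second kind by $v_iTz_j/d_i$. This transformation is again triangular with unit diagonal, because $o_0Tz_j$ is a combination of functionals of the first kind. By (D), conditions (4) and (5) hold together with probability at most $(n^2\Phi/M)^{n-1}(2\theta\Phi)^{rp}$.

Sum over $\nu\in\mathcal N_M$ and let $M\to\infty$. By Fatou's lemma, the original event has probability at most $(n^2\Phi)^{n-1}(2\theta\Phi)^{rp}$.

*Union bound.* For given $r$, each family has at most $n^{3rn}$ configurations. Since $2\theta\Phi\le1$ and $p\ge n/4$, the total probability is at most
$$2\sum_{r\ge1}\big(n^5\Phi(2\theta\Phi)^{1/4}\big)^{rn}=2\sum_{r\ge1}(\varepsilon/8)^{rn}\le\varepsilon/3.\qquad∎$$

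For a random member $v$ of either family, define
$$\Delta_r(v):=\min\big\{\mathbb E\,\mathrm{dist}(v,W)^2:\ W\text{ a subspace},\ v_0\in W,\ \dim W\le r\big\}.$$

**Lemma 2.** *Fix $T$ satisfying the conclusion of Lemma 1. Let $F$ be a random map with mean $T$, independent of $v$. For $1\le r\le r_*$ and $r':=\min(2r,r_*)$,*
$$\Delta_{r'}(F\cdot v)\ge\frac{\theta^2}n\,\Delta_r(v).$$

**Proof.** We use the volume sampling theorem of Deshpande et al. (2006). It states that every real matrix has $k$ rows such that the sum of squared distances of all rows from their span is at most $k+1$ times the minimum over all $k$-dimensional subspaces.

Apply it with $k=r'-1$ to the values of $F\cdot v$, projected onto $v_0^\perp$ and weighted by the square roots of their probabilities. We obtain a subspace $W$, spanned by $v_0$ and at most $r'-1$ members of the family, with
$$\mathbb E\,\mathrm{dist}(T\cdot v,W)^2\le\mathbb E\,\mathrm{dist}(F\cdot v,W)^2\le n\,\Delta_{r'}(F\cdot v).$$
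The first inequality is Jensen's, conditionally on $v$.

Suppose the lemma fails. Given $v_1,\dots,v_{i-1}$ with $i\le r$, we then have
$$\mathbb E\,\mathrm{dist}(T\cdot v,W)^2<\theta^2\Delta_r(v)\le\theta^2\,\mathbb E\,\mathrm{dist}\big(v,\mathrm{span}(v_0,\dots,v_{i-1})\big)^2.$$
So some value $v_i$ of $v$ satisfies (4). Choosing $v_1,\dots,v_r$ successively contradicts Lemma 1. ∎

**Proof of Theorem 4.** Put $\eta:=\varepsilon/(3n^2\Phi)$. By (D), each entry of $T$ has density at most $\Phi$, and so does the sum of the first column. With probability at least $1-2\varepsilon/3$, all entries are at least $\eta$ and that sum differs from one by at least $\varepsilon/(6\Phi)$. The column sums average to one, so some column $y$ then has sum at most $1-\varepsilon/(6n\Phi)\le1-\eta$.

Fix such a $T$ that also satisfies Lemma 1. These conditions involve $T$ only, and they hold with probability at least $1-\varepsilon$. Let $F_1,F_2,\dots$ be any independent random maps with mean $T$.

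*Starting values.* With probability at least $\eta$, the image of $F_1$ misses $y$. In that case $\mathrm{dist}(\pi F_1,\mathbb R\pi)\ge\eta/2$. Indeed, for $t\ge\frac12$, coordinate $y$ of $\pi F_1-t\pi$ has absolute value at least $\pi(y)/2\ge\eta/2$. For $t<\frac12$, the coordinates sum to more than $\frac12$, so the norm exceeds $1/(2\sqrt n)\ge\eta/2$. Thus $\Delta_1(\pi F_1)\ge\eta^3/4$.

For a fixed nonconstant $b\in\{0,1\}^n$ with $k$ ones, $\Delta_1(b)=k(n-k)/n\ge\frac12$.

*One block.* Let $s:=\lceil\log_2n\rceil$, and put
$$a:=\pi F_1\cdots F_{s+1},\qquad b':=F_{s+2}\cdots F_{2s+1}b.$$
Applying Lemma 2 $s$ times to each family gives
$$\Delta_{r_*}(a)\ge(\theta^2/n)^s\eta^3/4,\qquad\Delta_{r_*}(b')\ge(\theta^2/n)^s/2.$$
Let $A:=\mathbb E(a-\pi)^\top(a-\pi)$ and $B:=\mathbb E\,b'b'^\top$, and let $\lambda_i$ denote the $i$-th largest eigenvalue. In the definition of $\Delta_{r_*}$, take $W$ spanned by the base vector and the top $r_*-1$ eigenvectors. This shows that
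$$\lambda_{r_*}(A)\ge\Delta_{r_*}(a)/n,\qquad\lambda_{r_*}(B)\ge\Delta_{r_*}(b')/n.$$
Since $2r_*>n$, the spans of the top $r_*$ eigenvectors of $A$ and of $B$ share a unit vector $z$. Then $A\succeq\lambda_{r_*}(A)zz^\top$ and $B\succeq\lambda_{r_*}(B)zz^\top$. As $a$ has mean $\pi$ and is independent of $b'$,
$$\mathrm{Var}(\pi F_1\cdots F_{2s+1}b)\ \ge\ \mathbb E\big((a-\pi)b'\big)^2=\mathrm{tr}(AB)\ \ge\ \kappa:=\frac{\eta^3}{8n^2}\Big(\frac{\theta^2}n\Big)^{2s}.\tag{6}$$
The same bound holds for any $2s+1$ consecutive maps.

*Many blocks.* Let $\Pi_1,\dots,\Pi_m$ be the products over consecutive blocks of this length. For a state $x$, put $b_m:=e_x$ and $b_{j-1}:=\Pi_jb_j$. As $j$ decreases, $\pi b_j$ is a martingale in $[0,1]$ with mean $\pi(x)$. Its total variance is therefore at most $\pi(x)$.

By (6), the step from $j$ to $j-1$ has conditional variance at least $\kappa$ whenever $b_j$ is nonconstant. If $b_0$ is nonconstant, so is every $b_j$. Hence
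$$m\kappa\,P(b_0\text{ is nonconstant})\le\pi(x).$$
The map $\Pi_1\cdots\Pi_m$ is nonconstant exactly when one of its columns is. Summing over $x$, this has probability at most $1/(m\kappa)$. Thus
$$\tau(T)\le(2s+1)\lceil2/\kappa\rceil.$$
Both $1/\theta$ and $1/\eta$ are bounded by fixed powers of $n/(\sigma\varepsilon)$, and $s=O(\log n)$. The theorem follows. ∎
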